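# Testing Forecast Rationality When Every Forecast May Use Its Own Measure of Central Tendency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimitriadis, Patton and Schmidt test whether point forecasts are rational for one unknown combination of the mean, median and mode losses. We let the combination change from forecast to forecast in an arbitrary, unobserved way, and we let it combine either losses or values. We derive all testable implications of this hypothesis in closed form. The size of their violation is exactly the smallest share of irrational forecasts compatible with the data. We construct a lower confidence bound for this share, with a finite-sample coverage guarantee at every horizon and without mixing or smoothness conditions. For stationary ergodic one-step forecasts, the resulting test is consistent against every alternative that any valid test can detect. Against $\gamma$-Hölder alternatives with bounded support it attains the minimax rate $(\log N/N)^{\gamma/(2\gamma+1)}$ for all $\gamma\in(0,1]$ at once, where $N$ is the sample size divided by the horizon. For a common measure, the same tools give confidence sets for the combination weights at every horizon, and a mode test with the optimal rate $N^{-2/7}$.

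**J.E.L. Codes:** C12, C53, D84

## 1 Introduction

A survey that asks for a point forecast rarely says which feature of the respondent's beliefs it wants. Asked about next year's income, one person may give an expected value, a second the most likely value, and a third something in between. The same person may switch between rounds. The econometrician sees neither these choices nor the predictive distributions behind them.

Dimitriadis, Patton and Schmidt (2019), henceforth DPS, address this ambiguity when everyone makes the same choice. Their mode rationality test has a rate that approaches $T^{-2/7}$ in a sample of size $T$ (Theorems 2.6 and 2.9 of their revised version). They then build an asymptotic confidence set for the weights of a combination of mean, median and mode losses (Theorem 3.4 and Corollary 3.6). Rationality is rejected when that set is empty.

This approach has three restrictions. First, the weights must be common. DPS point out that a population of rational mean, median and mode forecasters is generally rejected once several instruments are used. Second, the weights apply to losses. Combinations of the three *values* have no identification function, and DPS conclude that their tests cannot be extended to them. Third, the theory covers one-step forecasts under mixing and smoothness conditions. It also needs a high-level condition, their Assumption 3.3(D), which they do not verify for proper combinations involving the mode.

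We remove all three restrictions. Under our null hypothesis each forecast may lie anywhere between the mean, median and mode of its own predictive distribution. Unimodality is needed only when the mode is involved. There are three main results.

1. We give a formula for the smallest share of irrational forecasts that can explain a given error density (Theorem 3.2). It shows that arbitrary combinations are observationally equivalent to a population of three pure types.
2. We construct a lower confidence bound for that share, and hence a test (Theorem 3.5). It is valid under arbitrary dependence and at any horizon. For stationary ergodic one-step forecasts, no valid bound is asymptotically larger.
3. We determine the minimax detection rate, including the logarithm and the effect of the horizon, and show that the test attains it adaptively (Theorem 3.6).

The common-weights hypothesis of DPS is a special case. We also treat it directly, which extends their two tests to multi-step forecasts and gives the exact optimal rate for the mode. Our critical values are conservative, and we do not claim better constants than their $\chi^2$ tests when their assumptions hold.

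The paper relates to work on unknown loss functions. Elliott, Komunjer and Timmermann (2005) estimate a common asymmetry parameter. Patton and Timmermann (2007) and Schmidt, Katzfuss and Gneiting (2021) let the loss or functional depend on observed states. D'Haultfoeuille, Gaillac and Maurel (2021) characterize rational mean expectations when forecasts and outcomes cannot be matched. Here the functional varies with information that is not observed.

Finite-sample methods are available for a single, specified target. See Casgrain, Larsson and Ziegel (2024) for identifiable functionals, and Paul and Kuchibhotla (2025) and Wang and Ramdas (2026) for the mode of one distribution. The last paper also describes all valid tests by convex duality. Bounding the weight of an unexplained mixture component follows Patra and Sen (2016). The closest precedent for Theorem 3.2 is Theorem 4 of Arias-Castro and Jiang (2021), which identifies the largest monotone component of a density as its running infimum. In our terms, that result covers mode forecasters alone.

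Section 2 treats a common measure and Section 3 treats heterogeneous measures. Section 4 works out an example and Section 5 concludes. Proofs are in the supplementary material.

## 2 Evaluating Forecasts of a Common Measure

### 2.1 General Forecast Rationality Tests

Let $(\mathcal F_t)$ be the forecaster's filtration. For $t=1,\dots,T$, the $\mathcal F_t$-measurable forecast $X_t$ targets the $\mathcal F_{t+\tau}$-measurable outcome $Y_{t+\tau}$, where $1\le\tau\le T$. The error $e_t=Y_{t+\tau}-X_t$ has a conditional density $f_t$ given $\mathcal F_t$. We observe an $\mathcal F_t$-measurable instrument $h_t\in\mathbb R^k$. Independent cross-sections are included with $\tau=1$.

Write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$, $N=T/\tau$ and $\langle Z_t\rangle=T^{-1}\sum_{t=1}^TZ_t$. Let $\|\cdot\|$ be the maximum norm, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Fix $\alpha\in(0,1)$ and $p\in(1,2]$, and put
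$$\epsilon_T(Z)=2N^{1-p}\langle \mathbb E|Z_t|^{2p}\rangle .$$

**Lemma 2.1.** *Let $Z_t$ be $\mathcal F_{t+\tau}$-measurable and square integrable.*

*(a) For all $\eta,\ell>0$, with probability at least $1-e^{-\ell}$,*
$$\langle Z_t-\mathbb E_tZ_t\rangle\le\frac\eta2\langle Z_t^2+\mathbb E_tZ_t^2\rangle+\frac{\ell}{N\eta}.$$

*(b) $\mathbb P(\langle\mathbb E_tZ_t^2-Z_t^2\rangle>2)\le\epsilon_T(Z)$.*

*(c) $\mathbb E\big[\langle Z_t-\mathbb E_tZ_t\rangle^2\big]\le\langle\mathbb EZ_t^2\rangle/N$.*

The lemma assembles known tools. Part (a) uses the supermartingale of Bercu and Touati (2008), averaged over residue classes modulo $\tau$ as in Hoeffding (1963) and Arnold, Henzi and Ziegel (2023).

Suppose that $|Z_t|\le G_t$, that $\langle\mathbb E_tG_t^2-G_t^2\rangle\le2$, and that the inequality in (a) holds with $\eta=(\ell/N)^{1/2}$. Then
$$\langle Z_t-\mathbb E_tZ_t\rangle\le \mathrm{cv}_\ell(G):=(\ell/N)^{1/2}\big(2+\langle G_t^2\rangle\big).\tag{2.1}$$
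This critical value is observable and requires no long-run variance estimate.

### 2.2 Forecast Rationality Tests for the Mode

**Assumption 2.2.** For constants $B,M\ge1$:

(A1) $f_t\le B$, and $f_t$ is three times differentiable on $[-1,1]$ with $|f_t'''|\le M$.

(A2) $\langle\mathbb E\|h_t\|^{2p}\rangle\le B$.

These are uniform versions of the smoothness and moment conditions of DPS. Their mixing, rank and covariance convergence conditions are not needed.

Let $\delta=N^{-1/7}$, $v(x)=\delta^{-1/2}\operatorname{sign}(x)1\{|x|\le\delta\}$, $G_t=\|h_t\||v(e_t)|$ and $\ell=\log(2k/\alpha)$. We reject if
$$\|\langle h_tv(e_t)\rangle\|>\frac{M\langle\|h_t\|\rangle}{12\sqrt N}+\mathrm{cv}_\ell(G).\tag{2.2}$$
The first term allows for the worst-case bias, in the spirit of Armstrong and Kolesár (2020).

**Theorem 2.3.** *Let Assumption 2.2 hold and let $\beta\in(0,1)$. There are constants $c,C>0$, depending only on $\alpha,\beta,k,B,M$, with the following properties.*

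*(a) If every $f_t$ is maximized at zero, the rejection probability is at most $\alpha+4B^2N^{-6(p-1)/7}$.*

*(b) The probability that $\|\langle h_tf_t'(0)\rangle\|\ge CN^{-2/7}$ and the test does not reject is at most $\beta$.*

*(c) For $h_t=1$, every test of level $\alpha$ under Assumption 2.2 has power at most $\alpha+\beta$ against some process that satisfies the assumption and has $f_t'(0)=cN^{-2/7}$ for all $t$.*

If $M$ is unknown, it can be replaced in (2.2) by any sequence $M_N\to\infty$. Part (a) then holds for large $N$, and the rate becomes $M_NN^{-2/7}$.

### 2.3 Confidence Sets for Common Weights

Let $\Theta$ be the unit simplex in $\mathbb R^3$. With the Gaussian kernel and any bandwidth $\delta>0$, a forecast that minimizes the combined loss of DPS satisfies $\mathbb E_t\psi_\theta(e_t)=0$, where
$$\psi_\theta(x)=\theta_1x+\theta_2\operatorname{sign}(x)+\theta_3\delta^{-3/2}x\,\varphi(x/\delta).\tag{2.3}$$
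Their scale factors have been absorbed into $\theta\in\Theta$. With $G_t(\theta)=\|h_t\||\psi_\theta(e_t)|$ and $\ell=\log(2k/\alpha)$, define
$$\mathcal C_T=\{\theta\in\Theta:\|\langle h_t\psi_\theta(e_t)\rangle\|\le\mathrm{cv}_\ell(G(\theta))\}.$$

**Proposition 2.4.** *If $\mathbb E_t\psi_{\theta_0}(e_t)=0$ for all $t$, then $\mathbb P(\theta_0\notin\mathcal C_T)\le\alpha+\epsilon_T(G(\theta_0))$. Moreover, there is $C=C(\alpha,\beta,k,B)$ such that, for any $\theta$ with $\langle\mathbb EG_t(\theta)^2\rangle\le B$,*
$$\mathbb P\big(\theta\in\mathcal C_T,\ \|\langle h_t\mathbb E_t\psi_\theta(e_t)\rangle\|\ge CN^{-1/2}\big)\le\beta .$$

This covers the whole simplex, and $\delta\le1$ may depend on $T$. The remainder vanishes if $N\delta\to\infty$ and both $f_t$ and the $2p$-th moments of $\|h_t\|(1+|e_t|)$ are uniformly bounded.

## 3 Evaluating Forecasts of Heterogeneous Measures of Central Tendency

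### 3.1 The Testable Implications

We first list the measures from which a forecaster may choose.

**Definition 3.1.** A *menu* consists of $m\ge1$ odd Borel functions $\psi_1,\dots,\psi_m$ that are positive on $(0,\infty)$, and an indicator $\iota\in\{0,1\}$ of whether the mode is allowed. Let $\Psi=\max_j|\psi_j|$, and let $\mathcal D$ be the set of functions $f\ge0$ with $\int(1+\Psi^2)f<\infty$.

A function $u\in\mathcal D$ is of *type $j$*, for $1\le j\le m$, if $\int\psi_ju=0$. If $\iota=1$, it is of *type 0* if it is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. If $\iota=0$, only $u=0$ is of type 0. The *full menu* is $\psi_1(x)=x$, $\psi_2(x)=\operatorname{sign}(x)$, $\iota=1$.

Monotonicity is understood up to null sets, and modes need not be unique. A forecast is of a *pure type* if $f_t$ is of one of the types $0,\dots,m$.

For $f\in\mathcal D$, define the running infimum $f_*(x)=\operatorname{ess\,inf}_{0<y<x}f(y)$ for $x>0$, and set $f_*(x)=0$ for $x\le0$. For a sign $s\in\{+,-\}$, write $f^s(x)=f(sx)$. For $\lambda\in(0,\infty)^m$, let $g_\lambda=\min\{1,\lambda_1\psi_1,\dots,\lambda_m\psi_m\}$ and
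$$D_\lambda(f)=\int g_\lambda\,(f-\iota f_*),\qquad \Delta(f)=\max\Big\{0,\ \sup_{\lambda,s}D_\lambda(f^s)\Big\}.\tag{3.1}$$

**Theorem 3.2.** *For $f\in\mathcal D$, $\Delta(f)$ is the minimum of $\int u_{m+1}$ over all decompositions*
$$f=u_0+u_1+\dots+u_m+u_{m+1}$$
*into nonnegative functions with $u_j$ of type $j$ for $j\le m$. If $f=f_\omega$ is a jointly measurable random density with $\mathbb E\int\Psi^2f_\omega<\infty$, there is a jointly measurable decomposition that attains the minimum almost surely.*

Thus $f$ is a mixture of pure types exactly when $\Delta(f)=0$. Otherwise $\Delta(f)$ is the mass that must be left unexplained.

For the full menu a single scalar parameter suffices. Indeed, $g_\lambda\le g_{(\lambda_1,1)}$ if $\lambda_2\ge1$, and $g_\lambda=\lambda_2g_{(\lambda_1/\lambda_2,1)}$ otherwise. So only $\lambda=(\kappa,1)$ with $\kappa>0$ matters, and
$$D_{(\kappa,1)}(f)=\int_0^\infty\min\{\kappa x,1\}(f-f_*)\,dx-\int_{-\infty}^0\max\{\kappa|x|,1\}f\,dx.\tag{3.2}$$
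Mode forecasters can account for the part $f_*$ of the positive errors. The rest must be offset by negative errors, either in number, by median forecasters, or in size, by mean forecasters.

Forecasts need not be of a pure type to satisfy these inequalities.

**Proposition 3.3.** *A density $f\in\mathcal D$ satisfies $\sup_\lambda D_\lambda(f)\le0$ under each of the following conditions.*

*(i) $\int\psi_jf\le0$ for some $j$.*

*(ii) $\iota=1$ and $f$ is nonincreasing on $(0,\infty)$.*

*(iii) $\iota=1$, $\psi_1(x)=x$, $f$ is unimodal, and $\int\psi f\le0$ for some odd, $f$-integrable $\psi$ such that $\psi(x)/x$ is positive and nonincreasing on $(0,\infty)$.*

Here unimodal means nondecreasing up to some point and nonincreasing after it. Each condition says that the forecast is not too low for some measure of centrality. We call $X_t$ *rational* for the menu if $f_t^+$ and $f_t^-$ each satisfy one of (i)–(iii), and *irrational* otherwise. A rational forecast has $\Delta(f_t)=0$.

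For the full menu, the following forecasts are rational, with weights and bandwidths that may depend arbitrarily on $\mathcal F_t$.

- Any convex combination of the values of the mean, median and mode, provided $f_t$ is unimodal when the mode has positive weight. One of the measures used is at most $X_t$, and one is at least $X_t$.
- Any minimizer of a combined loss of DPS, under the same proviso. If $\theta_3=0$, condition (i) applies. Otherwise (iii) applies to (2.3).
- For unimodal $f_t$, any Huber or Student-$t$ location functional, again by (iii).

By Theorem 3.2, the error density of each such forecast is a mixture of the three pure types.

The shape restriction cannot simply be dropped. Given a bounded density with nonzero mean, a tall spike of negligible mass can put the global maximum on the other side of zero. The forecast then lies between the mean and the mode.

### 3.2 A Rationality Test and a Bound on the Share of Irrational Forecasts

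Instruments enter through groupings of the sample. For $i=1,2,\dots$, let $a_{i,t}\in\{1,\dots,i\}$ be an observed, $\mathcal F_t$-measurable label. It could, for instance, indicate intervals for $X_t$ or $h_t$.

The statistic combines several resolutions $r\in\mathbb N$. At resolution $r$, put $w=2^{-r}$, $I_l=((l-1)w,lw]$ and
$$\Lambda_r=\{w^2,2w^2,\dots,2^r\}^m,\qquad \ell_r=\log(1/\alpha)+(3m+5)r\log2,\qquad \eta_r=\Big(\frac{\ell_r}{Nw}\Big)^{1/2}.$$
For $d\le i\le r$ and a sign $s$, write $\hat P(g)=\langle1\{a_{i,t}=d\}\,g(se_t)\rangle$, identifying sets with their indicators. The running minimum of an inflated histogram is
$$\hat f(x)=\min_{1\le l\le j}\big\{(1+2\eta_r)\hat P(I_l)/w+2\eta_r\big\},\qquad x\in I_{j+1},\ j\ge1 .$$
For $\lambda\in\Lambda_r$, $b\in\{1,\dots,r\}$ and $A=(-\infty,0)\cup(w,b]$, set
$$S=\hat P(g_\lambda1_A)-\iota\int_w^bg_\lambda\hat f-\|\lambda\|\,\mathrm{cv}_{\ell_r}(\Psi),\tag{3.3}$$
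where $\Psi$ stands for the sequence $\Psi(e_t)$. Finally,
$$\hat Q_T=\max_{r:\,\eta_r\le1}\ \max_{i\le r}\ \sum_{d=1}^i\max\Big\{0,\ \max_{s,\lambda,b}S\Big\},\tag{3.4}$$
with $\hat Q_T=0$ if no $r$ qualifies. All maxima are over finite sets. We reject rationality if $\hat Q_T>0$.

The next assumption is used only to show optimality.

**Assumption 3.4.**

(B1) $\tau=1$, and the observable process $W_t=(h_t,X_t,e_{t-1})$, $t\in\mathbb Z$, is strictly stationary and ergodic. Given $\mathcal G_t=\sigma(W_{t'}:t'\le t)$, the error $e_t$ has a density $\tilde f_t$.

(B2) Apart from finitely many initial sample dates for each $i$, $a_{i,t}=a_i(W_t,\dots,W_{t-i})$. The $\sigma$-fields $\sigma(a_{i,0})$ increase and generate $\mathcal G_0$.

Labels satisfying (B2) can be chosen without knowing the distribution. List all events of the form "a lagged coordinate is below a rational number" and split one cell at a time. Under Assumption 3.4, define $q^*=\mathbb E\Delta(\tilde f_0)$.

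**Theorem 3.5.** *Fix any menu, and let $\mathbb E\Psi(e_t)^2<\infty$ for all $t$.*

*(a) For every $T$, every horizon and every dependence structure,*
$$\mathbb P\big(\hat Q_T>\langle\Delta(f_t)\rangle\big)\le\alpha+\epsilon_T(\Psi),$$
*and $\langle\Delta(f_t)\rangle$ is at most the share of irrational forecasts in the sample. In particular, the test has size at most $\alpha+\epsilon_T(\Psi)$. If $\Psi\le1$, the term $\epsilon_T(\Psi)$ can be omitted.*

*(b) Under Assumption 3.4, $\liminf_{T\to\infty}\hat Q_T\ge q^*$ almost surely.*

*(c) Under Assumption 3.4, there is a model with the same distribution of observables in which the limiting upper share of forecasts not of a pure type is at most $q^*$ almost surely. If $q^*=0$, every forecast in that model is of a pure type.*

Parts (b) and (c) leave no gap. If $q^*>0$, the test eventually rejects with probability one. If $q^*=0$, no valid test has power above its level. More generally, (c) shows that for any $x>0$, a valid level-$\alpha$ lower bound on the irrational share exceeds $q^*+x$ with probability at most $\alpha+o(1)$.

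For the full menu, the remainder in (a) vanishes uniformly as $N\to\infty$ if the errors have bounded moments of some order above two. Some tail condition is unavoidable when the mean is on the menu (Bahadur and Savage, 1956).

The one-item menu $\{\psi_\theta\}$ with $\iota=0$ gives the hypothesis of DPS, so the values of $\theta$ with $\hat Q_T=0$ form a confidence set for their weights. By (b) and Theorem 3.2, it eventually excludes each $\theta$ for which $\mathbb E[\psi_\theta(e_0)|\mathcal G_0]$ is not almost surely zero. A fixed instrument vector cannot guarantee this.

### 3.3 Local Power

We now ask how small an irrational share can be detected. For $\gamma\in(0,1]$, let $\mathcal P(\gamma,H)$ be the class of processes with
$$f_t\le H,\qquad|f_t(x)-f_t(y)|\le H|x-y|^\gamma,\qquad\langle\mathbb Ee_t^2\rangle\le H .$$
Dependence remains unrestricted. Let $\rho_N=(\log N/N)^{\gamma/(2\gamma+1)}$.

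**Theorem 3.6.** *Consider the full menu.*

*(a) Let $\beta\in(0,1)$ and $i,R\in\mathbb N$, and put $\bar f_d=\langle1\{a_{i,t}=d\}f_t\rangle$. There are $C$ and $N_0$, depending only on $\alpha,\beta,\gamma,H,i,R$, such that for $N\ge N_0$ and every process in $\mathcal P(\gamma,H)$, with probability at least $1-\beta$,*
$$\hat Q_T\ge\sum_{d=1}^i\Delta(\bar f_d)-\big\langle\mathbb P(|e_t|>R\,|\,\mathcal F_t)\big\rangle-C\rho_N .$$

*(b) Let $H\ge16$ and $N\to\infty$. Take any tests with size at most $\alpha+o(1)$ over the processes with $|e_t|\le4$ in which every forecast is of a pure type. Their power is at most $\alpha+o(1)$ against some sequence of processes in $\mathcal P(\gamma,H)$ with $|e_t|\le4$ and a nonrandom $f_t=f$ satisfying $\Delta(f)\ge c\rho_N$. Here $c>0$ is an absolute constant.*

For bounded errors, $\rho_N$ is therefore the minimax separation rate. The test does not depend on $\gamma$, $H$ or $R$.

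## 4 An Analytical Example

Suppose all predictive densities are unimodal. By Proposition 3.3(iii), every forecast listed in Section 3.1, including the median, is then rational for the smaller menu consisting of the mean and the mode. For this menu, $D_\lambda(f)/\lambda$ increases to $\int x(f-f_*)$ as $\lambda\downarrow0$. Hence $\Delta(f)=0$ if and only if
$$-\int_0^\infty x\,(f^-)_*(x)\,dx\ \le\ \int xf(x)\,dx\ \le\ \int_0^\infty x\,f_*(x)\,dx.\tag{4.1}$$
These bounds take the place of the classical requirement that errors have mean zero.

Let the errors be independent $\mathcal N(\mu,1)$ variables with $\mu\ge0$, and let $X_t$ and $h_t$ be constant. Then $f_*=\varphi(\mu)$ on $(0,2\mu)$ and $f_*=f$ beyond, so (4.1) reads
$$\mu\Phi(\mu)\le(1+2\mu^2)\varphi(\mu).$$
The left side minus the right has derivative $\Phi(\mu)+2\mu(\mu^2-1)\varphi(\mu)>0$ and a single root $\mu^*\approx0.85$.

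A Gaussian bias of up to $\mu^*$ standard deviations is thus reproduced exactly by a population of rational mean and mode forecasters, where the mean forecasters' densities are unrestricted. Any larger bias is eventually detected by the test for this menu.

## 5 Conclusion

Forecast rationality remains testable when each forecast may use its own measure of central tendency. Its implications are given by (3.1), and their violation measures the share of forecasts that must be irrational. The statistic $\hat Q_T$ attains the sharp bound on this share and has the optimal detection rate.

Some questions remain open. The equivalence in Theorem 3.5(c) is proved only for one-step forecasts. We have not characterized the stronger implications of one fixed vector of weights on the three values. We have also not optimized the constants or studied them by simulation.

# Supplementary Material

Section S.1 proves the theorems and propositions. Section S.2 proves Lemma 2.1 and Lemma S.1, which collects the properties of $f_*$ and $\Delta$ used below.

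## S.1 Proofs

**Proof of Theorem 2.3.** By Taylor's theorem, $|f_t(x)-f_t(-x)-2xf_t'(0)|\le Mx^3/3$ on $[0,1]$. Integrating over $(0,\delta)$ gives
$$|\mathbb E_tv(e_t)-\delta^{3/2}f_t'(0)|\le M\delta^{7/2}/12=M/(12\sqrt N).\tag{S.1}$$

(a) Under the null, $f_t'(0)=0$. Apply (2.1) to the $2k$ coordinates of $\pm h_tv(e_t)$ and use (S.1). The exceptional probability is at most $\alpha+\epsilon_T(G)$. Since $\mathbb E_t|v(e_t)|^{2p}\le2B\delta^{1-p}$, we have $\epsilon_T(G)\le4B^2(N\delta)^{1-p}$, as claimed.

(b) We have $\langle\mathbb EG_t^2\rangle\le2B^2$ and $\langle\mathbb E\|h_t\|\rangle\le B$. By Markov's inequality, Lemma 2.1(c) and (S.1), with probability at least $1-\beta$ both the right side of (2.2) and
$$\|\langle h_tv(e_t)\rangle-\delta^{3/2}\langle h_tf_t'(0)\rangle\|$$
are at most $C'N^{-1/2}$. As $\delta^{3/2}N^{-2/7}=N^{-1/2}$, any $C>2C'$ works.

(c) We first embed $n=\lceil N\rceil$ independent draws in a $\tau$-step model. Let $(\zeta_l,\xi_l)$, $l\le n$, be i.i.d., and set
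$$X_t=0,\quad h_t=1,\quad e_t=\xi_{\lceil t/\tau\rceil},\quad\mathcal F_t=\sigma(\zeta_1,\dots,\zeta_n;\ \xi_l:l\tau<t).\tag{S.2}$$
Then $e_t$ is $\mathcal F_{t+\tau}$-measurable, and $f_t$ is the density of $\xi_l$ given $\zeta_l$ for $l=\lceil t/\tau\rceil$. The data are equivalent to $\xi_1,\dots,\xi_n$.

Now take $\zeta_l$ constant and use the standard two-point argument for a density derivative (Stone, 1980). Fix a smooth odd $K$ supported on $[-1,1]$ with $K'(0)=1$. Compare the null density $\varphi$ with $\varphi(x)+c\delta^3K(x/\delta)$, whose slope at zero is $cN^{-2/7}$. Since $\sup|\varphi'''|<1$, both are densities satisfying (A1) for small $c$. Their $\chi^2$ divergence is at most $C'c^2/N$. For $n\le2N$ draws it is at most $e^{2C'c^2}-1$, so the total variation distance is below $\beta$ for small $c$. ∎

**Proof of Proposition 2.4.** For coverage, apply (2.1) to the coordinates of $\pm h_t\psi_{\theta_0}(e_t)$. For the second claim, Markov's inequality and Lemma 2.1(c) bound both $\mathrm{cv}_\ell(G(\theta))$ and $\|\langle h_t\psi_\theta(e_t)-h_t\mathbb E_t\psi_\theta(e_t)\rangle\|$ by $C'N^{-1/2}$, with probability at least $1-\beta$. Take $C>2C'$. ∎

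**Proof of Theorem 3.2.** *Lower bound.* Take any decomposition. Since $g_\lambda\le\lambda_j\psi_j$, we have $\int g_\lambda u_j\le0$ for $1\le j\le m$. Since $g_\lambda(x)$ has the sign of $x$, Lemma S.1(a) gives $\int g_\lambda u_0\le\iota\int g_\lambda f_*$. Together with $g_\lambda\le1$, this yields $D_\lambda(f)\le\int u_{m+1}$. Reflection preserves types, so $\Delta(f)\le\int u_{m+1}$.

*Attainment.* It suffices to treat a random density, as the first claim follows by normalizing $f$. Let $\nu(d\omega,dx)=\mathbb P(d\omega)f_\omega(x)dx$. Let $\mathcal K$ be the set of $z=(z_0,\dots,z_{m+1})\in L^2(\nu)^{m+2}$ with $z_j\ge0$, $\sum_jz_j=1$ and $z_0f_\omega$ of type 0 almost surely.

This set is nonempty, convex and bounded. It is closed, because a convergent sequence has an almost everywhere convergent subsequence and such limits preserve monotonicity. Hence $\mathcal K$ is weakly compact.

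For bounded measurable $\lambda:\Omega\to\mathbb R^m$, put
$$L(z,\lambda)=\int\Big(z_{m+1}+\sum_{j=1}^m\lambda_j(\omega)\psi_j(x)z_j\Big)d\nu .$$
This function is affine in each argument, weakly continuous in $z$, and continuous in $\lambda$ for the supremum norm. Both domains are convex and the first is compact. Under these conditions the minimax theorem (Sion, 1958) gives $\min_z\sup_\lambda L=\sup_\lambda\min_zL$.

Given $\lambda$, we choose $z$ as follows.

- If all $\lambda_j(\omega)>0$, let $z_0f_\omega=\iota(f_\omega)_*$.
- If all $\lambda_j(\omega)<0$, let $(z_0f_\omega)(x)=\iota(f_\omega^-)_*(-x)$.
- Otherwise let $z_0=0$.

At each $(\omega,x)$, give the remaining weight $1-z_0$ to the first index that attains the minimum of the coefficients $\lambda_1\psi_1(x),\dots,\lambda_m\psi_m(x),1$. By Lemma S.1(a), this $z$ is jointly measurable and lies in $\mathcal K$.

In the first case the integral over $x$ is $D_\lambda(f_\omega)$. In the second it is $D_{-\lambda}(f_\omega^-)$, because the $\psi_j$ are odd. In the third case some coordinate of $\lambda$ is nonnegative and some coordinate is nonpositive. Then $\min_j\lambda_j\psi_j\le0$ everywhere, and the integral is nonpositive. Therefore $\sup_\lambda\min_zL\le\mathbb E\Delta(f_\omega)$.

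It follows that some $z\in\mathcal K$ has $L(z,\lambda)\le\mathbb E\Delta(f_\omega)$ for all $\lambda$. Boundedness in $\lambda$ forces $\int\psi_jz_jf_\omega=0$ almost surely for $1\le j\le m$. So $u_j=z_jf_\omega$ is an admissible decomposition with $\mathbb E\int u_{m+1}\le\mathbb E\Delta(f_\omega)$. By the lower bound, $\int u_{m+1}=\Delta(f_\omega)$ almost surely. ∎

**Proof of Proposition 3.3.** Under (i), $D_\lambda(f)\le\int g_\lambda f\le\lambda_j\int\psi_jf\le0$. Under (ii), $f=f_*$ almost everywhere on $(0,\infty)$, so $D_\lambda(f)=\int_{-\infty}^0g_\lambda f\le0$.

Under (iii), $g_\lambda(x)\le\lambda_1x$, so it suffices to prove
$$\int_0^\infty x(f-f_*)(x)\,dx\le\int_0^\infty xf(-x)\,dx.\tag{S.3}$$
We may assume that (ii) fails. Then the mode is positive, $y_0=f(0+)$ is finite, $f\le y_0$ on $(-\infty,0)$, and $f_*=\min\{f,y_0\}$ almost everywhere on $(0,\infty)$. Also $y_0>0$, since otherwise $\int\psi f>0$.

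Let $b=\sup\{x:f(x)>y_0\}>0$. By unimodality $f\ge y_0$ on $(0,b)$, so $b<\infty$. On $(0,\infty)$ we have $f-f_*=(f-y_0)1_{(0,b)}$. Now
$$\begin{aligned}0&\ge\int_0^\infty\psi(x)\{f(x)-f(-x)\}\,dx\\&\ge\int_0^b\psi(x)\{f(x)-y_0\}\,dx-\int_b^\infty\psi(x)f(-x)\,dx\\&\ge\frac{\psi(b)}b\Big[\int_0^bx\{f(x)-y_0\}\,dx-\int_b^\infty xf(-x)\,dx\Big].\end{aligned}$$
The last step uses the monotonicity of $\psi(x)/x$. This implies (S.3). ∎

**Proof of Theorem 3.5.** (a) For given $(i,d,s)$, let $\bar f=\langle1\{a_{i,t}=d\}f_t^s\rangle$ and $\bar P(g)=\int g\bar f$. At each resolution with $\eta_r\le1$, apply Lemma 2.1(a) with $\ell=\ell_r$ to two families:
$$\begin{aligned}Z_t&=1\{a_{i,t}=d\}(g_\lambda1_A)(se_t)/\|\lambda\|,&&\eta=(\ell_r/N)^{1/2},\\Z_t&=-1\{a_{i,t}=d\}1_{I_l}(se_t),\quad l\le r2^r,&&\eta=\eta_r.\end{aligned}\tag{S.4}$$
There are at most $2r^3(8^{rm}+2^r)\le2^{(3m+4)r}$ such sequences. The failure probabilities thus sum to at most $\alpha2^{-r}$ at resolution $r$, and to at most $\alpha$ overall.

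We also exclude the event $\langle\mathbb E_t\Psi(e_t)^2-\Psi(e_t)^2\rangle>2$. It has probability at most $\epsilon_T(\Psi)$, and probability zero if $\Psi\le1$. The rest of the argument takes place outside these events.

Since $|g_\lambda|\le\|\lambda\|\Psi$, inequality (2.1) gives
$$\hat P(g_\lambda1_A)-\|\lambda\|\mathrm{cv}_{\ell_r}(\Psi)\le\bar P(g_\lambda1_A).$$
The second family gives $(1-\eta_r/2)\bar P(I_l)\le(1+\eta_r/2)\hat P(I_l)+\eta_rw$. As $\eta_r\le1$, it follows that
$$\bar P(I_l)/w\le(1+2\eta_r)\hat P(I_l)/w+2\eta_r .$$
The value $\bar f_*(x)$ is at most the average of $\bar f$ over any bin to the left of $x$. Hence $\hat f\ge\bar f_*$ on $(w,b]$, and
$$S\le\int_Ag_\lambda(\bar f-\iota\bar f_*)\le D_\lambda(\bar f)\le\Delta(\bar f)\le\langle1\{a_{i,t}=d\}\Delta(f_t)\rangle .$$
The second step holds because the integrand is nonnegative on $(0,\infty)$, and the last is Lemma S.1(b). Summing over $d$ gives $\hat Q_T\le\langle\Delta(f_t)\rangle$. Finally, $\Delta(f_t)\le1$, and $\Delta(f_t)=0$ for rational forecasts.

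(b) Let $\Delta_r$ be the discretized functional defined before Lemma S.1, and put $f_{i,d}=\mathbb E[1\{a_{i,0}=d\}\tilde f_0]$. For fixed $i\le r$, we have $\eta_r\to0$ and $\mathrm{cv}_{\ell_r}(\Psi)\to0$ almost surely. Applying the ergodic theorem to the finitely many averages in (3.3) gives $\liminf_T\hat Q_T\ge\sum_d\Delta_r(f_{i,d})$.

Let $r\to\infty$ and use Lemma S.1. For every $i$ and $r'$ we obtain
$$\liminf_T\hat Q_T\ge\sum_d\Delta(f_{i,d})=\mathbb E\Delta(f^{(i)})\ge\mathbb E\Delta_{r'}(f^{(i)}),\qquad f^{(i)}=\mathbb E[\tilde f_0\,|\,a_{i,0}].$$
Martingale convergence for almost every $x$, followed by dominated convergence in $x$, gives $\mathbb E\int(1+\Psi)|f^{(i)}-\tilde f_0|\to0$. So the right side tends to $\mathbb E\Delta_{r'}(\tilde f_0)$ as $i\to\infty$. That in turn tends to $q^*$ as $r'\to\infty$, by bounded convergence.

(c) Apply Theorem 3.2 to $\tilde f_0$ on $\mathcal G_0$ and shift in time. This gives stationary, $\mathcal G_t$-measurable decompositions $\tilde f_t=\sum_ju_{j,t}$. Add i.i.d. uniform variables $U_t$, independent of $W$. Use $U_t$ to draw $\zeta_t\in\{0,\dots,m+1\}$ with probabilities $u_{j,t}(e_t)/\tilde f_t(e_t)$. Give the forecaster the filtration $\mathcal F_t=\mathcal G_t\vee\sigma(\zeta_1,\dots,\zeta_t)$. The observables are unchanged.

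The variables $\zeta_1,\dots,\zeta_{t-1}$ are measurable with respect to $\mathcal G_t\vee\sigma(U_1,\dots,U_{t-1})$. They are therefore conditionally independent of $(e_t,\zeta_t)$ given $\mathcal G_t$. By Bayes' rule, $f_t=u_{j,t}/\int u_{j,t}$ on $\{\zeta_t=j\}$. The forecast is thus of a pure type unless $\zeta_t=m+1$, which has probability $q^*$. The process $(W_t,U_t)$ is stationary and ergodic, so $\langle1\{\zeta_t=m+1\}\rangle\to q^*$ almost surely. ∎

**Proof of Theorem 3.6.** (a) Below, $C$ may change from line to line. Choose $r$ with $\rho_N^{1/\gamma}\le w<2\rho_N^{1/\gamma}$. Then
$$\ell_r\asymp\log N,\qquad\eta_r\asymp w^\gamma\asymp\rho_N,\qquad(\ell_r/N)^{1/2}\asymp w^{\gamma+1/2}.$$
For large $N$ we have $\eta_r\le1$ and $r\ge\max\{i,R\}$.

*Sampling error.* Apply Lemma 2.1(a) to the negatives of the sequences (S.4) at this resolution, with the same values of $\eta$ and with $\ell=\ell_r+\log(2/\beta)$. By Markov's inequality, $\langle\Psi(e_t)^2+\mathbb E_t\Psi(e_t)^2\rangle\le4(1+H)/\beta$ with probability at least $1-\beta/2$. All these bounds hold together with probability at least $1-\beta$. Since $\bar P(I_l)\le Hw$, they imply
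$$\hat P(I_l)/w\le\bar P(I_l)/w+Cw^\gamma,$$
$$\hat P(g_\lambda1_A)-\|\lambda\|\mathrm{cv}_{\ell_r}(\Psi)\ge\bar P(g_\lambda1_A)-C\|\lambda\|w^{\gamma+1/2}.$$

*Discretization.* For $x\in I_{j+1}$, a minimizer of $\bar f$ on $[0,x]$ is within $2w$ of every point of some $I_l$ with $l\le j$. Hölder continuity therefore gives $\hat f\le\bar f_*+Cw^\gamma$ on $(w,R]$. Take $b=R$, and use $g_\lambda\le1$ and $\int_0^w\bar f\le Hw$. Then
$$S\ge D_\lambda(\bar f)-\int_R^\infty\bar f-Cw^\gamma\big(1+\|\lambda\|w^{1/2}\big).\tag{S.5}$$

*Choice of $\lambda$.* Only $\lambda=(\kappa,1)$ matters for $\Delta$. If $\kappa>w^{-1/2}$, lower it to $w^{-1/2}$. In (3.2) this can only reduce the subtracted term. It changes the first integrand only on $(0,w^{1/2})$, where $\bar f-\bar f_*\le Hw^{\gamma/2}$. So $D_\lambda$ falls by at most $Hw^{(1+\gamma)/2}\le Hw^\gamma$.

Next round $\kappa$ up to a multiple of $w^2$. This changes $D_\lambda$ by at most $w^2\int|x|\bar f\le Cw^2$. The resulting $\lambda$ lies in $\Lambda_r$ and has $\|\lambda\|\le2w^{-1/2}$. By (S.5),
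$$\max\Big\{0,\max_{s,\lambda,b}S\Big\}\ge\Delta(\bar f_d)-\int_{|x|>R}\bar f_d-Cw^\gamma .$$
Summing over $d$ proves (a).

(b) We use the second-moment method for mixtures (Ingster and Suslina, 2003). Let
$$u_0(x)=\tfrac29\min\{1,4-x\}1_{(0,4)}(x),$$
$$u_2(x)=\tfrac29(1+x)1_{[-1,0]}(x)+\tfrac29\max\{0,1-2|x-\tfrac52|\}.$$
The function $u_0$ is of mode type and has mass $7/9$. The function $u_2$ has mass $1/9$ on each side of zero, so it is of median type. Their sum $\pi_0$ is a density, and its supremum and Lipschitz constant both equal $4/9$.

In (S.2), let $\zeta_l$ indicate the component from which $\xi_l\sim\pi_0$ is drawn. Every forecast in this process is of a pure type.

Put $n=\lceil N\rceil$ and $J=\lceil(n/\log n)^{1/(2\gamma+1)}\rceil$. For $j=1,\dots,J$, define
$$\pi_j(x)=\pi_0(x)-\tfrac1{20}J^{-\gamma}\sin\big(2\pi J(x-1)\big)\,1\{j-1\le J(x-1)\le j\}.$$
The perturbations have integral zero and essentially disjoint supports in $[1,2]$, where $\pi_0=2/9$. Each $\pi_j$ is a density on $[-1,4]$, bounded by one, with $\gamma$-Hölder constant at most $4/9+2\pi/20<1$. With $\zeta_l$ constant, (S.2) gives a process in $\mathcal P(\gamma,H)$ with $f_t=\pi_j$.

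On $[2,3]$ we have $\pi_j=\pi_0$ and $(\pi_j)_*\le2/9-J^{-\gamma}/20$. Keeping only this interval in the first term of (3.2) gives
$$\Delta(\pi_j)\ge D_{(1,1)}(\pi_j)\ge\Big(\frac19+\frac{J^{-\gamma}}{20}\Big)-\frac19\ge c\rho_N .$$

Finally, $\int\pi_j\pi_l/\pi_0=1+\frac9{1600}J^{-2\gamma-1}1\{j=l\}$. The $\chi^2$ divergence of $J^{-1}\sum_j\pi_j^{\otimes n}$ from $\pi_0^{\otimes n}$ is therefore at most
$$J^{-1}\exp\big(\tfrac9{1600}nJ^{-2\gamma-1}\big)\le n^{1/100}(\log n/n)^{1/3}\to0 .$$
So the average power over $j$ exceeds the null rejection probability by at most $o(1)$. For some $j$ the power is thus at most $\alpha+o(1)$. ∎

## S.2 Technical Lemmas and Their Proofs

**Proof of Lemma 2.1.** (a) The derivative of $\log(1+x+x^2/2)-x+x^2/2$ is
$$\frac{x\,(1+x/2+x^2/2)}{1+x+x^2/2},$$
which has the sign of $x$. Hence $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$. Put
$$V_t=\eta(Z_t-\mathbb E_tZ_t)-\tfrac{\eta^2}2(Z_t^2+\mathbb E_tZ_t^2),\qquad y=\eta\mathbb E_tZ_t+\tfrac{\eta^2}2\mathbb E_tZ_t^2 .$$
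Then $\mathbb E_te^{V_t}\le(1+y)e^{-y}\le1$.

Let $\Sigma_j$ be the sum of the $V_t$ over $t\equiv j\pmod\tau$. As $V_t$ is $\mathcal F_{t+\tau}$-measurable, iterated conditioning gives $\mathbb Ee^{\Sigma_j}\le1$. By convexity,
$$\mathbb E\exp\Big(\tau^{-1}\sum_tV_t\Big)\le\tau^{-1}\sum_j\mathbb Ee^{\Sigma_j}\le1 .$$
Markov's inequality gives $\mathbb P(\sum_tV_t>\tau\ell)\le e^{-\ell}$. Dividing by $\eta T$ proves (a).

(b) Within each residue class, $V_t=\mathbb E_tZ_t^2-Z_t^2$ is a martingale difference sequence with $\mathbb E|V_t|^p\le2^p\mathbb E|Z_t|^{2p}$. For such sequences and $1\le p\le2$, von Bahr and Esseen (1965) prove $\mathbb E|\sum V_t|^p\le2\sum\mathbb E|V_t|^p$. Convexity over the $\tau$ classes gives
$$\mathbb E\Big|\sum_{t=1}^TV_t\Big|^p\le2^{p+1}\tau^{p-1}T\langle\mathbb E|Z_t|^{2p}\rangle .$$
Apply Markov's inequality at the threshold $2T$.

(c) The variables $Z_t-\mathbb E_tZ_t$ are orthogonal within each class. The Cauchy–Schwarz inequality over the classes gives $\mathbb E\{\sum_t(Z_t-\mathbb E_tZ_t)\}^2\le\tau\sum_t\mathbb EZ_t^2$. ∎

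For $f\in\mathcal D$ and a resolution $r$, put $f_{[r]}(x)=\min_{1\le l\le j}w^{-1}\int_{I_l}f$ for $x\in I_{j+1}$, $j\ge1$. Define
$$D_{r,\lambda,b}(f)=\int_Ag_\lambda f-\iota\int_w^bg_\lambda f_{[r]},\qquad\Delta_r(f)=\max\Big\{0,\max_{s,\ \lambda\in\Lambda_r,\ b\le r}D_{r,\lambda,b}(f^s)\Big\}.$$

**Lemma S.1.** *Let $f,u\in\mathcal D$.*

*(a) On $(0,\infty)$, $f_*$ is the largest nonincreasing function that is at most $f$ almost everywhere. For every $x>0$, $f_{[r]}(x)\downarrow f_*(x)$ as $r\to\infty$.*

*(b) $\Delta$ is positively homogeneous, subadditive and invariant under reflection, and $\Delta(f)\le\int f$.*

*(c) $\Delta_r(f)\le\Delta(f)$ and $\Delta_r(f)\to\Delta(f)$. Moreover, $|\Delta_r(f)-\Delta_r(u)|\le C_r\int(1+\Psi)|f-u|$ for a constant $C_r$.*

The limits in (a) and (c) also show that $f_*$ and $\Delta(f)$ are measurable when $f$ is a random density.

**Proof.** (a) The function $f_*$ is nonincreasing on $(0,\infty)$. The value $f_*(x)$ is at most the average of $f$ over any interval in $(0,x]$. Hence $f_*\le f_{[r]}$, and $f_*\le f$ at Lebesgue points. If $u\le f$ almost everywhere and $u$ is nonincreasing, then $u(x)\le f(y)$ for almost all $y\in(0,x)$. So $u\le f_*$.

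Halving the bins cannot increase $f_{[r]}(x)$. For each Lebesgue point $y\in(0,x)$, the bin containing $y$ eventually lies to the left of the bin containing $x$, and its average tends to $f(y)$. Thus $\lim_rf_{[r]}(x)\le f_*(x)$.

(b) We have $(f+u)_*\ge f_*+u_*$, and $g_\lambda\ge0$ on $(0,\infty)$. So each $D_\lambda$ is subadditive and positively homogeneous, and $\Delta$ inherits both properties. Reflection invariance is part of the definition. The bound follows from $g_\lambda\le1$ and $0\le f-\iota f_*\le f$.

(c) Since $f_{[r]}\ge f_*$, and $g_\lambda(f-\iota f_*)\ge0$ on $(0,\infty)$, we have $D_{r,\lambda,b}\le D_\lambda$.

For the limit, fix $b\in\mathbb N$, a vector $\lambda$ with positive dyadic coordinates, and $w_0=2^{-r_0}$. Then $\lambda\in\Lambda_r$ for large $r$. On $I_{j+1}$ the function $f_{[r]}$ is at most the average of $f$ on $I_j$, so $\int_w^{w_0}g_\lambda f_{[r]}\le\int_0^{w_0}f$. On $(w_0,b]$, part (a) and dominated convergence apply. Hence
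$$\liminf_rD_{r,\lambda,b}(f)\ge\int_{-\infty}^bg_\lambda(f-\iota f_*)-\int_0^{w_0}f .$$
Letting $w_0\to0$ and $b\to\infty$ gives $\liminf_r\Delta_r(f)\ge D_\lambda(f)$. The bound $|g_\lambda-g_{\lambda'}|\le\|\lambda-\lambda'\|\Psi$ extends this to all $\lambda$. The same argument applies to $f^-$, so $\Delta_r(f)\to\Delta(f)$.

Finally, $\Delta_r$ is a maximum of finitely many linear functionals of $f$, each with a kernel bounded by a multiple of $1+\Psi$. This gives the Lipschitz bound. ∎
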